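\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\allowdisplaybreaks

\def\x{\boldsymbol{x}}
\def\y{\boldsymbol{y}}
\def\z{\boldsymbol{z}}
\def\g{\boldsymbol{g}}
\def\A{\mathbf{A}}
\def\W{\mathbf{W}}
\def\D{\mathbf{D}}
\def\K{\mathbf{K}}
\def\run{\mathsf{run}}
\def\flag{\mathsf{flag}}

\begin{document}

\title{Plug-and-play inpainting with nonlocal means is PPAD-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Plug-and-play (PnP) methods define a reconstruction as a fixed point of a loop that alternates between fitting the data and denoising. For inpainting with nonlocal means (NLM), PnP-ISTA is known to converge once the NLM weights are frozen. In experiments it also appears to settle when NLM is used as it stands, with weights that follow the iterates, so freezing might seem to be only a device for the analysis. We prove that it is essential. Fix any patch size from $3\times3$ upward, a search window a little over twice as wide, any step size in $(0,2)$, and a sufficiently small bandwidth. Then computing a fixed point to within a constant tolerance is PPAD-complete, that is, as hard as computing a Nash equilibrium. The only inputs are the mask and the observed pixels. The obstruction applies to every algorithm, and it survives symmetrization of the weights. We also prove that deciding whether PnP-ISTA converges is PSPACE-hard, and that convergence can take exponentially long. Finally, for every bandwidth and every ground truth, random sampling and Gaussian noise make PnP-ISTA fail to converge with probability tending to one as the image grows.
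\end{abstract}

\section{Introduction}
\label{sec:intro}

A standard way to restore an image $\x\in\mathbb{R}^n$ from linear measurements $\y\approx\A\x$ is to minimize the sum of a regularizer and the data term
\begin{equation*}
f(\x)=\tfrac12\lVert\A\x-\y\rVert_2^2 .
\end{equation*}
Solvers such as ISTA and ADMM access the regularizer only through its proximal map, which acts as a denoiser. In the plug-and-play (PnP) method \cite{Venkat2013,Sreehari2016}, an off-the-shelf denoiser such as nonlocal means (NLM) \cite{Buades2005} takes the place of this map. No objective function is then available, and the reconstruction is by definition a fixed point of the loop. Whether such a point can be reached is therefore a basic question.

Gavaskar and Chaudhury \cite{Gavaskar2020} proved that PnP-ISTA converges for inpainting with NLM under a mild condition on the mask. As in \cite{Sreehari2016}, they freeze the weights after a few iterations, which makes the denoiser linear. The frozen case now has a substantial theory, with explicit regularizers \cite{Nair2021,Gavaskar2021}, linear rates \cite{Athalye2023,Sinha2025}, and learned kernels \cite{Mukherjee2026}. Guarantees for nonlinear denoisers typically rely on a Lipschitz condition \cite{Ryu2019}, on a potential built into the denoiser \cite{Hurault2022,Pritchard2026}, or on a schedule that weakens the denoiser when progress stalls \cite{Chan2017}. For NLM itself, numerical tests show that it can be expansive \cite{Chan2017} and that its Jacobian is not symmetric \cite{Reehorst2019}. These findings exclude particular proofs, but they leave room for a better proof or a better algorithm. Indeed, the last experiment in \cite{Gavaskar2020} shows PnP-ISTA stabilizing with weights that are never frozen. This leads to the following questions:

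(i) Can some algorithm, perhaps with damping, momentum or symmetrized weights, efficiently compute the PnP reconstruction for unfrozen NLM?\\
\indent (ii) Can we tell from the data whether PnP-ISTA will converge?\\
\indent (iii) Does it at least converge for almost all noisy measurements?

\textbf{Contributions}. We show that all three answers are negative, the first two under standard complexity assumptions. This is so already for inpainting, where the frozen theory is most complete.\\
\indent (i) Computing an approximate fixed point is PPAD-complete for a single fixed NLM denoiser and a fixed tolerance (Theorem~\ref{thm:ppad}). To our knowledge, this is the first computational hardness result for PnP with a classical denoiser.\\
\indent (ii) Deciding convergence is PSPACE-hard, and convergent runs can be exponentially long (Theorem~\ref{thm:pspace}).\\
\indent (iii) Under random sampling and Gaussian noise, the probability of convergence is exponentially small in the number of pixels (Theorem~\ref{thm:random}).

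Hardness would be unsurprising if the denoiser were part of the input, since a neural network can encode any circuit. Here the denoiser is given to us, and the circuit has to be drawn in the image.

\textbf{Organization}. We fix the setting in \S\ref{sec:problem} and present the theorems in \S\ref{sec:results}. Their consequences and limitations are taken up in \S\ref{sec:disc}, and \S\ref{sec:conc} lists open questions. All three theorems are proved in \S\ref{sec:proofs}.

\section{Problem statement}
\label{sec:problem}

Images have $n=N^2$ pixels and periodic boundaries. NLM has three parameters: the patch radius $p$, the window radius $r$, and the bandwidth $h>0$. Let $\Pi=\{-p,\dots,p\}^2$, and let $\Omega_i=i+\{-r,\dots,r\}^2$ be the window around pixel $i$. For a guide image $\g$ and $j\in\Omega_i$, put
\begin{equation*}
d_{ij}(\g)=\sum_{s\in\Pi}(g_{i+s}-g_{j+s})^2,\quad K_{ij}(\g)=e^{-d_{ij}(\g)/h^2},
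\end{equation*}
and put $K_{ij}=0$ for $j\notin\Omega_i$. \emph{Standard NLM} uses the weights $\W(\g)=\D^{-1}\K$, where the diagonal matrix $\D$ holds the row sums of $\K$. Most of our analysis needs only the following property.

\begin{assumption}
\label{asm:W}
$\W(\g)$ is nonnegative and row-stochastic. There is a constant $\beta\in(0,1]$, independent of $\g$, $h$ and $n$, such that $\beta K_{ij}(\g)\leqslant W_{ij}(\g)\leqslant K_{ij}(\g)/\beta$ for all $j\neq i$.
\end{assumption}

The row sums of $\K$ lie in $[1,(2r+1)^2]$, so standard NLM qualifies. For the same reason, so do its variants with a positive spatial taper and the symmetric, doubly stochastic DSG-NLM of \cite{Sreehari2016}.

In inpainting, $\A$ restricts an image to a set $\Gamma$ of observed pixels, and we index $\y$ by $\Gamma$. PnP-ISTA with step size $\gamma$ is
\begin{equation}
\label{eq:pnp}
\z_k=\x_k-\gamma\nabla\! f(\x_k),\qquad \x_{k+1}=\W(\z_k)\,\z_k .
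\end{equation}
We abbreviate this as $\x_{k+1}=T(\x_k)$. The gradient step sets $z_i=y_i+(1-\gamma)(x_i-y_i)$ on $\Gamma$ and $z_i=x_i$ elsewhere. The adaptive experiment in \cite{Gavaskar2020} takes the previous output as the guide, so that $\x_{k+1}=\W(\x_k)\z_k$. We call this the \emph{lagged} iteration.

Unless stated otherwise, $p$, $r$ and a rational $\gamma$ are fixed and satisfy
\begin{equation}
\label{eq:params}
p\geqslant1,\qquad r\geqslant 2p+3,\qquad 0<\gamma<2 .
\end{equation}
This includes the $7\times7$ patches and $21\times21$ windows of \cite{Buades2005}. We write $\kappa=|1-\gamma|<1$.

If the measurements lie in $[0,1]$, then $T$ maps the box
\begin{equation*}
X=\Big\{\x:\ \big|x_i-\tfrac12\big|\leqslant\frac{\gamma}{2(1-\kappa)}\ \text{ for all } i\Big\}
\end{equation*}
into itself. For $\gamma\leqslant1$, this box is $[0,1]^n$. For standard NLM, $T$ is continuous, so it has a fixed point by Brouwer's theorem. An \emph{$\varepsilon$-fixed point} is an $\x\in X$ with $\lVert T(\x)-\x\rVert_\infty\leqslant\varepsilon$. We ask how hard it is to find one, given $(\Gamma,\y)$. Hardness in this norm implies hardness for the Euclidean residual, which is at least as large.

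\section{Complexity Results}
\label{sec:results}

Since a solution always exists, the appropriate complexity class is PPAD \cite{Papadimitriou1994}. Its complete problems include finding Nash equilibria and finding approximate fixed points of arbitrary efficiently computable Lipschitz self-maps of a cube. None of them is believed to be solvable in polynomial time. Our main result places PnP inpainting among them.

\begin{theorem}
\label{thm:ppad}
There exist $h_0,\delta>0$, depending only on $p,r,\gamma$, such that for every rational $h\in(0,h_0]$ there is a rational $\varepsilon>0$ for which the following hold with standard NLM.\\
\indent\emph{(i)} Given $\Gamma$ and rational $\y\in[0,1]^\Gamma$, computing an $\varepsilon$-fixed point is PPAD-complete.\\
\indent\emph{(ii)} The problem remains PPAD-hard if we may change each measurement by up to $\delta$, and need only output an image whose pixels are within $\delta$ of those of some $\varepsilon$-fixed point.

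The hardness statements hold for all weights satisfying Assumption~\ref{asm:W}, with $h_0$ and $\varepsilon$ depending also on $\beta$.
\end{theorem}

None of the constants depends on the image size. In particular, it is hard to compute the first few bits of each pixel of an exact reconstruction.

The proof starts from the fact that, for small $h$, NLM moves a missing pixel toward the center of the most similar other patch, as in the texture synthesis of Efros and Leung \cite{Efros1999}. We arrange that exactly two patches compete, and that each of them can contain another missing pixel. The first pixel then compares the other two. Although $\K$ is symmetric, this influence runs in one direction only, which allows us to build circuits. A striped background forces every approximate fixed point to respect the intended wiring. We then reduce from the \textsc{Pure-Circuit} problem of Deligkas et al.\ \cite{Deligkas2022}.

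The same images control the iterates themselves.

\begin{theorem}
\label{thm:pspace}
Use standard NLM with a fixed rational $h\in(0,h_0]$. Given $\Gamma$, and $\y,\x_0$ with entries in $[0,1]$, it is PSPACE-hard to decide whether $(\x_k)$ converges. Moreover, there are instances with arbitrarily large $n$ in which $\x_k\to\x^\star$, but $\lVert\x_k-\x^\star\rVert_\infty\geqslant\delta$ for all $k\leqslant2^{n^{1/5}}$. Both statements also hold for the lagged iteration.
\end{theorem}

Thus, unless $\mathrm{P}=\mathrm{PSPACE}$, no condition that can be checked in polynomial time is both necessary and sufficient for convergence. The proof uses an oscillator to clock a circuit of saturating analog units. This idea is familiar from Hopfield networks \cite{Sima2003}, and PSPACE-hardness is known for long-run questions about general dynamical systems \cite{PV2016}. In our setting the units move at very different, state-dependent speeds, and the oscillator must work for all of them.

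The last result needs neither a small bandwidth nor a designed image.

\begin{theorem}
\label{thm:random}
Suppose Assumption~\ref{asm:W} holds, and fix any $h>0$, $\nu>0$ and $q\in(0,1)$. There is $c>0$ such that the following is true for all large $n$ and every ground truth in $[0,1]^n$. Observe each pixel independently with probability $q$, add independent $\mathcal{N}(0,\nu^2)$ noise, and run \eqref{eq:pnp} from $\x_0=\A^\top\y$. Then, with probability at least $1-e^{-cn}$,
\begin{equation*}
\lVert\x_{k+1}-\x_k\rVert_\infty\geqslant c\qquad\text{for all }k\geqslant0 .
\end{equation*}
\end{theorem}

\section{Discussion}
\label{sec:disc}

Theorem~\ref{thm:ppad} concerns the fixed-point equation, so changing the solver does not help. With matching parameters, PnP-FISTA, PnP-ADMM and consensus equilibrium define the same reconstructions as PnP-ISTA \cite{Sun2019,Buzzard2018}. For inpainting, PnP half-quadratic splitting with proximal parameter $\mu$ is exactly \eqref{eq:pnp} with $\gamma=\mu/(1+\mu)$. The theorem also covers schemes that repeatedly solve the frozen problem and then refresh the guide. Each round is a linear system, but polynomially many rounds cannot always make the guide consistent with the result, unless PPAD is solvable in polynomial time. Symmetrizing the weights does not change this.

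The theorem also limits the search for a hidden objective. Asymmetry of the Jacobian \cite{Reehorst2019} shows that NLM is not a gradient, but it does not exclude a potential in another metric or in more variables. Such a potential does exist for frozen weights \cite{Nair2021,Gavaskar2021}. Suppose that some efficiently computable objective on a box, with a known Lipschitz bound on its gradient, had approximate KKT points that could always be efficiently converted to $\varepsilon$-fixed points. Finding such KKT points lies in $\mathrm{PPAD}\cap\mathrm{PLS}$ \cite{Fearnley2023}. We would obtain $\mathrm{PPAD}\subseteq\mathrm{PLS}$, which is believed to be false. This separates PnP from variational patch-based inpainting \cite{Arias2011}, whose different update is derived from an energy.

The condition $p\geqslant1$ cannot be dropped. Let $p=0$ and $\gamma=1$, and use standard NLM. Following the classical analysis of the bilateral filter \cite{Elad2002}, consider $E(\z)=h^2\sum(1-K_{ij}(\z))$, summed over unordered pairs with $j\in\Omega_i$. The step $\boldsymbol{t}=\z_{k+1}-\z_k$ vanishes on $\Gamma$ and agrees with $-\D^{-1}(\D-\K)\z_k$ elsewhere. Each term of $E$ is concave in $(z_i-z_j)^2$, so
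\begin{equation*}
E(\z_{k+1})-E(\z_k)\leqslant-\boldsymbol{t}^\top(\D+\K)\boldsymbol{t}\leqslant-2\lVert\boldsymbol{t}\rVert_2^2 ,
\end{equation*}
where the last step uses diagonal dominance and $K_{ii}=1$. Since the denoiser is Lipschitz on $X$, PnP-ISTA started in $X$ reaches an $\varepsilon$-fixed point in $O(n/\varepsilon^2)$ iterations. Hardness thus appears exactly when pixel comparisons are replaced by patch comparisons.

Our results have limitations. The constants $h_0$, $\varepsilon$ and $c$ produced by the proofs are extremely small, and the hard images are artificial. Theorem~\ref{thm:random} applies to every image, but it is asymptotic, and the failure it detects may be confined to a small region. Hence nothing here conflicts with the experiments in \cite{Gavaskar2020}. What the theorems show is that those experiments cannot be turned into a general guarantee of the kind available for frozen weights.

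\section{Conclusion}
\label{sec:conc}

We showed that PnP inpainting with an unmodified NLM denoiser can simulate arbitrary circuits with feedback. As a result, its fixed points are as hard to compute as general Brouwer fixed points, and its convergence is PSPACE-hard to predict. Freezing the weights turns this problem into a linear system. Three questions remain:\\
\indent (i) At what bandwidth does hardness begin, and does it persist for $r<2p+3$?\\
\indent (ii) Is deblurring with a fixed point spread function equally hard?\\
\indent (iii) Which image models make the unfrozen problem tractable?

\section{Proofs}
\label{sec:proofs}

We first arrange circuits on a grid of tiles and then turn the tiles into pixels. Throughout, intensities lie in $[0,H]$ for a constant $H$ depending only on $r$. Dividing the intensities, the bandwidth and the tolerances by $H$ gives the statements in \S\ref{sec:results}.

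\subsection{Comparator networks}

Consider a square array of \emph{tiles} $v\in\mathbb{Z}^2$. Two tiles are adjacent if they share a side or a corner. Some tiles are \emph{nodes}, and each node has a real state $u_v$. The other tiles are \emph{blank} and have $u_v=0$. A node $v$ has a threshold $\theta_v$ and two adjacent input tiles $v^+$ and $v^-$. Nodes are grouped into gates of four types:\\
\indent \textsc{copy}: $v^+$ is a node, $v^-$ is blank, and $\theta_v=0$;\\
\indent \textsc{not}: $v^+$ is blank, $v^-$ is a node, and $\theta_v=0$;\\
\indent \textsc{andnot}: both inputs are nodes, and $\theta_v=1$;\\
\indent \textsc{fork}: two nodes with thresholds $\frac12$ and $-\frac12$ share a node as their positive input, and their negative inputs are blank.\\
Apart from this shared input, the tiles named in a gate are distinct. In a \emph{network}, no tile is an input of two gates, and every node is at least $r$ tiles from the edge of the array.

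\begin{lemma}
\label{lem:layout}
Take a circuit with $M$ gates of these types, in which feedback is allowed and each output is used at most once. After replacing its wires by chains of \textsc{copy} gates, it can be realized in polynomial time as a network on $O(M)\times O(M)$ tiles.
\end{lemma}

\begin{proof}[\underline{Proof}]
Each gate meets at most three wires. So the circuit has a standard orthogonal drawing on an $O(M)\times O(M)$ grid, with gates at grid points and with wires that share no grid edge and otherwise meet only at crossings. Use as grid lines the diagonals $v_1-v_2\in10\mathbb{Z}$ and $v_1+v_2\in10\mathbb{Z}+1$. By parity, the two families have no tile in common. Each intersection is surrounded by a $2\times2$ block of mutually adjacent tiles, one on each of its four arms.

Let each wire occupy the tiles along its route. Its first tile is the output node of the gate that it leaves, and its other tiles are \textsc{copy} nodes. An unused output occupies one tile of a free arm. All required adjacencies hold, and crossing wires are disjoint.

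In any row, the nodes lie in two residue classes modulo $10$. Hence a node has at most one other node within distance $2$ in its row. If it needs a blank input, take its horizontal neighbor on the side away from that node, or on either side if there is none. This tile is not a node and is not chosen twice. Finally, add a margin of blank tiles.
\end{proof}

Let $m=100$ and $\psi(u)=2mu+u^2$. The \emph{drive} of node $v$ is
\begin{equation}
\label{eq:drive}
\Phi_v=4u_v+\psi(u_{v^+})-\psi(u_{v^-})-2m\theta_v .
\end{equation}
Call a node \emph{true} if $u_v\geqslant0.6$ and \emph{false} if $u_v\leqslant-0.6$, and identify these values with the signs $+1$ and $-1$. A node is \emph{forced} to a value $\sigma$ in the following cases. A true or false input forces \textsc{copy} and \textsc{fork} nodes to the same value, and a \textsc{not} node to the opposite value. An \textsc{andnot} node is forced true if $v^+$ is true and $v^-$ is false, and forced false if $v^+$ is false or $v^-$ is true.

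Suppose all states lie in $[-1.1,1.1]$. Then $\Phi_v$ is within $6$ of $2m(u_{v^+}-u_{v^-}-\theta_v)$. In each of the cases above, $\sigma(u_{v^+}-u_{v^-}-\theta_v)\geqslant0.1$. Therefore
\begin{equation}
\label{eq:forced}
v\text{ is forced to }\sigma\quad\Longrightarrow\quad\sigma\Phi_v\geqslant14 .
\end{equation}
Also, any number is at distance at least $\frac12$ from one of $\pm\frac12$. So at least one node of every \textsc{fork} has $|\Phi_v|\geqslant14$.

\subsection{The image of a network}

\emph{Keys.} Give each gate a color $\chi\in\{1,\dots,\chi_{\max}\}$, so that two gates have different colors whenever a node or input of one is within $r$ tiles of a node or input of the other. A greedy choice works with $\chi_{\max}$ depending only on $r$. Put
\begin{equation*}
Q=2m,\qquad S=(5\chi_{\max}+2)Q,\qquad H=20S .
\end{equation*}
Each tile $w$ has two \emph{keys} $\alpha_w,\alpha'_w\in[0,S]$. For the node $v$ of a gate of color $\chi$, set
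\begin{gather*}
\alpha'_{v^+}=5\chi Q,\qquad \alpha'_{v^-}=(5\chi+2)Q,\\
\alpha_v=(5\chi+1)Q-\theta_v/4 .
\end{gather*}
For the second node $v$ of a \textsc{fork}, use instead $\alpha'_{v^-}=(5\chi-2)Q$ and $\alpha_v=(5\chi-1)Q+\theta_v/4$. All remaining keys are $0$. Every node $v$ then satisfies
\begin{equation}
\label{eq:keys}
|\alpha_v-\alpha'_{v^\pm}|=Q\mp\theta_v/4 .
\end{equation}
Every other key within $r$ tiles of $v$ differs from $\alpha_v$ by at least $2Q-\frac12$, and so does the number $0$.

\emph{Pixels.} Let $\ell=2p+2$ and $s^*=(p,-p)$. Tile $w$ has a \emph{center} $c_w=\ell w$ and a \emph{port} $b_w=c_w-(1,1)$. It consists of the pixels $c_w+\{-p-1,\dots,p\}^2$. The union of the tiles is the \emph{board}. A pixel $i$ is \emph{dark} if $(i_1-i_2)\bmod\ell\in\{0,\dots,p\}$, and \emph{bright} otherwise. Centers and ports are dark, while $c_w+s^*$ and $b_w+s^*$ are bright.

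The missing pixels are the centers of the nodes. On the other pixels we define a \emph{template}, which is $0$ at dark pixels and $H$ at bright pixels, with these exceptions:\\
\indent (a) the center of a blank tile has value $m$;\\
\indent (b) the port $b_w$ has value $\pi_w$, equal to $m-1$ if $w$ is a positive input, $m+1$ if $w$ is a negative input, and $m$ otherwise;\\
\indent (c) the pixels $c_w+s^*$ and $b_w+s^*$ have values $H-\alpha_w$ and $H-\alpha'_w$.\\
All template values are multiples of $1/8$.

Given $\eta>0$, call an image $\g$ \emph{regular} if its observed board pixels are within $\eta$ of the template and its missing board pixels lie in $[-1,H+1]$. Its node states are $u_v=g_{c_v}-m$. For a node $v$, write $a=c_v$, $b^\pm=b_{v^\pm}$ and $d^\pm=d_{ab^\pm}(\g)$. Both ports lie in $\Omega_a$, because $\ell+1\leqslant r$ by \eqref{eq:params}. Every patch centered in $\Omega_a$ lies in the board.

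\begin{lemma}
\label{lem:dist}
There is $\eta\in(0,10^{-4}]$, depending only on $p$ and $r$, such that the following hold for every regular $\g$ and every node $v$.\\
\indent\emph{(i)} $d_{aj}\geqslant\max(d^+,d^-)+1$ for every bright $j\in\Omega_a$.\\
\indent\emph{(ii)} If all states are at most $2$, the same bound holds for every $j\in\Omega_a\setminus\{a,b^+,b^-\}$.\\
\indent\emph{(iii)} $d^\pm\geqslant1$ and $|d^+-d^--\Phi_v|\leqslant\frac14$.
\end{lemma}

\begin{proof}[\underline{Proof}]
All pixel values involved are bounded by $H+1$. So we can choose $\eta$ such that resetting the observed pixels to the template changes each patch distance by at most $\frac18$. We compute with the reset image; the estimates below have room for this error.

The patch at $a$ lies in tile $v$. Its only exceptional pixels are the center, the port and $c_v+s^*$, at offsets $0$, $(-1,-1)$ and $s^*$. The patch at a port $b_w$ lies in tile $w$. Its only exceptional pixels are the port, the center and $b_w+s^*$, at offsets $0$, $(1,1)$ and $s^*$. The two patches have the same stripes, and the offsets $\pm(1,1)$ are dark. Hence, by \eqref{eq:keys},
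\begin{equation*}
d^\pm=(u_v\pm1)^2+(m+u_{v^\pm})^2+\pi_v^2+(Q\mp\theta_v/4)^2 .
\end{equation*}
Since $Q=2m$, subtraction gives $d^+-d^-=\Phi_v$. This proves (iii).

For (i), the formula gives $d^\pm\leqslant2(H+1)^2+101^2+201^2<2.1H^2$. Let $j$ be bright. At the $2p+1$ offsets with $s_1=s_2$, the pixel $a+s$ is dark and $j+s$ is bright. At the $2p$ offsets with $|s_1-s_2|=p+1$, the opposite holds. This gives at least five offsets. A patch contains at most one center, so at least three of these offsets involve no missing pixel. Each of those contributes at least $(H-S-m-1)^2\geqslant(0.9H)^2$. Thus $d_{aj}>2.4H^2$.

For (ii), we now have $d^\pm\leqslant3\cdot102^2+201^2<72000$. At offset $s^*$, the patch at $a$ has value $H-\alpha_v$. Since $j\notin\{a,b^+,b^-\}$, the pixel $j+s^*$ has value $H$, or has value $H$ minus one of the other keys, or is dark with value at most $m+2$. In each case $d_{aj}\geqslant(2Q-\frac12)^2>159000$.
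\end{proof}

Fix this $\eta$. From now on $h\leqslant h_1$, where $h_1\leqslant1$ is small enough for the finitely many estimates below. It depends only on $p,r,\gamma,\beta$, and $h_0=h_1/H$. Put
\begin{equation*}
\rho_0=\beta\exp\Big(-\frac{9|\Pi|H^2}{(1-\kappa)^2h^2}\Big).
\end{equation*}
The board pixels of every guide that we meet differ by at most $3H/(1-\kappa)$. So $W_{aj}\geqslant\rho_0$ for every node center $a$ and every $j\in\Omega_a\setminus\{a\}$.

\begin{lemma}
\label{lem:update}
Let $\g$ and $\z$ be regular images with the same states, all at most $2$. Then each node $v$ satisfies
\begin{equation}
\label{eq:update}
(\W(\g)\z)_{c_v}-m=u_v+\rho_v(\tau_v-u_v),
\end{equation}
where $\rho_v\in[\rho_0,1]$ and $|\tau_v|\leqslant1+2\eta$. If $\sigma\Phi_v\geqslant\frac12$ for a sign $\sigma$, then $|\tau_v-\sigma|\leqslant2\eta$.
\end{lemma}

\begin{proof}[\underline{Proof}]
Let $\rho_v=1-W_{aa}$, and let $m+\tau_v$ be the average of the $z_j$, $j\neq a$, with weights $W_{aj}/\rho_v$. This gives \eqref{eq:update}. By Lemma~\ref{lem:dist}(ii), each $j\notin\{a,b^+,b^-\}$ has at most $\beta^{-2}e^{-1/h^2}$ times the weight of either port. The values $z_{b^\pm}$ are within $\eta$ of $m\mp1$. If $\sigma\Phi_v\geqslant\frac12$, then by Lemma~\ref{lem:dist}(iii) the port with template value $m-\sigma$ has at most $\beta^{-2}e^{-1/(4h^2)}$ times the weight of the other port. Both claims on $\tau_v$ follow for small $h_1$.
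\end{proof}

We also need the fact that NLM never moves a pixel far. We have $d_{ij}(\z)\geqslant(z_i-z_j)^2$ and $|t|e^{-t^2/h^2}\leqslant h$. So, for every image $\z$ and every pixel $i$,
\begin{equation}
\label{eq:pin}
|(\W(\z)\z)_i-z_i|\leqslant\frac{(2r+1)^2h}{\beta}\leqslant\frac{(1-\kappa)\eta}{4}.
\end{equation}

\subsection{Fixed points}

An instance of \textsc{Pure-Circuit} consists of variables and of \textsc{nor} and \textsc{purify} gates, with each variable the output of exactly one gate. A solution assigns values in $\{0,1,\bot\}$ subject to the following rules. A \textsc{nor} gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$. A \textsc{purify} gate has one input and two outputs. At least one output lies in $\{0,1\}$, and both equal the input if the input lies in $\{0,1\}$. Finding a solution is PPAD-complete \cite[Theorem~2.1]{Deligkas2022}.

\begin{proof}[\underline{Proof of Theorem~\ref{thm:ppad}}]
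Given an instance of \textsc{Pure-Circuit}, replace each \textsc{purify} by a \textsc{fork}. Replace each \textsc{nor} by an \textsc{andnot} whose positive input passes through a \textsc{not}. Distribute each variable that is used several times through a tree of \textsc{fork} gates. Apply Lemma~\ref{lem:layout}, and let the image be the resulting board. This takes polynomial time.

Let $\y$ be within $\eta/2$ of the template, and let $\varepsilon\leqslant(1-\kappa)\eta\rho_0/4$. Let $\x$ be any $\varepsilon$-fixed point, with gradient step $\z$. For observed $i$, \eqref{eq:pin} gives
\begin{equation*}
\gamma|x_i-y_i|=|x_i-z_i|\leqslant(1-\kappa)\eta/2 .
\end{equation*}
As $\gamma\geqslant1-\kappa$, we get $|z_i-y_i|\leqslant|x_i-y_i|\leqslant\eta/2$. So the observed pixels of $\z$ are within $\eta$ of the template. For missing $a$ we have $z_a=x_a$, and hence
\begin{equation}
\label{eq:balance}
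\Big|\sum_{j}W_{aj}(z_j-z_a)\Big|\leqslant\varepsilon<\rho_0 .
\end{equation}

Let $a$ be a missing pixel of largest value. If $z_a>H+1$, every term in \eqref{eq:balance} is nonpositive and the term of $b^+$ is at most $-\rho_0$, a contradiction. Likewise, the smallest missing value is at least $-1$. Thus $\z$ is regular.

Next suppose that $z_a>m+2$. Then all dark pixels give nonpositive terms, and $b^+$ gives at most $-2W_{ab^+}$. By Lemma~\ref{lem:dist}(i), the bright pixels together give at most
\begin{equation*}
(2r+1)^2(H+1)\beta^{-2}e^{-1/h^2}W_{ab^+}\leqslant W_{ab^+}.
\end{equation*}
This again contradicts \eqref{eq:balance}. So all states are at most $2$.

Lemma~\ref{lem:update} now gives $|u_v-\tau_v|\leqslant\varepsilon/\rho_0\leqslant\eta$. Hence $|u_v|\leqslant1+3\eta$, and $|u_v-\sigma|\leqslant3\eta$ whenever $\sigma\Phi_v\geqslant\frac12$.

Take any image within $0.1$ of $\x$. Decode a node as $1$ if its state in that image is at least $0.7$, as $0$ if it is at most $-0.7$, and as $\bot$ otherwise. A node decoded as $1$ is true in $\x$, and one decoded as $0$ is false. By \eqref{eq:forced}, a forced node is decoded as its forced value. At least one node of each \textsc{fork} is decoded in $\{0,1\}$. In particular, wires and distribution trees transmit $0$ and $1$ correctly. They may turn $\bot$ into a Boolean value, but a rule satisfied with a Boolean input remains satisfied when that input is replaced by $\bot$. The decoded outputs of the original gates therefore solve the instance. This proves all hardness claims, with $\delta=\eta/(2H)$ after rescaling.

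It remains to prove membership for standard NLM. Each coordinate of $T$ is a smooth function of boundedly many pixels and measurements, which range over a compact set. Replace the exponential by a positive, piecewise linear function with rational data that approximates it closely on the relevant interval. We obtain a self-map of $X$ that is within $\varepsilon/2$ of $T$, is exactly computable in polynomial time, and has a Lipschitz constant independent of $n$ in the maximum norm. Finding an $\varepsilon/2$-fixed point of such a map is in PPAD \cite{Papadimitriou1994,Etessami2010}.
\end{proof}

\subsection{Dynamics}

Suppose that $\y$ is within $\eta/2$ of the template on the board, that $\x_0=\y$ on $\Gamma$, and that all initial states are $\pm1$. By \eqref{eq:pin}, each observed pixel satisfies
\begin{equation*}
|x_{k+1,i}-y_i|\leqslant\kappa|x_{k,i}-y_i|+(1-\kappa)\eta/4 ,
\end{equation*}
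so it stays within $\eta/4$ of $y_i$. By induction, $\x_k$ and $\z_k$ are regular, the states evolve by \eqref{eq:update}, and $|u_v|\leqslant1+2\eta$ at all times. This holds whatever the image contains outside the board.

For the lagged iteration we need only the case of standard NLM, with the board as the whole image and $\y$ equal to the template. Put $\xi=e^{-1/(100h^2)}$. For a regular guide with states at most $2$, and for observed $i$,
\begin{equation}
\label{eq:leak}
W_{ij}\leqslant\xi\quad\text{if $j$ is missing or $y_j\neq y_i$.}
\end{equation}
Indeed, $d_{ij}\geqslant1$ in the first case by Lemma~\ref{lem:dist}, and $d_{ij}\geqslant(\frac18-2\eta)^2$ in the second. Thus $|x_{k+1,i}-y_i|\leqslant\kappa\eta+(2r+1)^2(H+2)\xi\leqslant\eta$. Regularity, \eqref{eq:update} and the bound on the states again follow by induction.

Say that $v$ is \emph{pulled} to $\sigma$ at a given step if $\sigma\Phi_v\geqslant\frac12$. By \eqref{eq:forced}, forced nodes are pulled. Choose an integer $t_0$ with $(1-\rho_0)^{t_0}\leqslant\eta/3$; it does not depend on the network. Lemma~\ref{lem:update} gives:\\
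\indent (P1) a pull to $\sigma$ does not decrease $\min(\sigma u_v,1-2\eta)$;\\
\indent (P2) after $t_0$ consecutive pulls to $\sigma$, we have $\sigma u_v\geqslant1-3\eta$.

A \emph{ring} is a cycle of nodes $v_1,\dots,v_L$ with $L\geqslant t_0+2$, all initially in state $-1$. For $t>1$, the node $v_t$ is a \textsc{copy} or \textsc{fork} node with input $v_{t-1}$. The node $v_1$ is a \textsc{not} or \textsc{andnot} node with negative input $v_L$. In the latter case, its positive input is called the \emph{enable}. Extend $v_t$ periodically to $t\in\mathbb{Z}$. Let $\sigma_t=1$ for $1\leqslant t\leqslant L$, and let $\sigma_{t+L}=-\sigma_t$.

The next lemma shows that a single sharp front travels around the ring. The reason is the term $4u_v$ in \eqref{eq:drive}, which gives each node hysteresis.

\begin{lemma}
\label{lem:ring}
The following hold for as long as the enable, if present, has state at least $1-3\eta$. There are times $0=k_0<k_1<\cdots$ with $k_{t+1}-k_t\leqslant2t_0$ such that, for $t\geqslant1$, the node $v_t$ has value $\sigma_t$ from time $k_t+t_0$ through time $k_{t+L-1}$. For $1\leqslant t\leqslant L$, it is false through time $k_{t-1}$. At every step, some state changes by at least $\rho_0/4$.
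\end{lemma}

\begin{proof}[\underline{Proof}]
Put $\zeta_t=\sigma_tu_{v_t}$, so that $\zeta_{t+L}=-\zeta_t$. By \eqref{eq:drive}, $\sigma_t\Phi_{v_t}$ is within $0.1$ of $4\zeta_t+G_t(\zeta_{t-1})$, where
\begin{equation*}
G_t(\zeta)=2m\zeta\pm\zeta^2+e_t,\qquad|e_t|\leqslant m .
\end{equation*}
The error of $0.1$ accounts for replacing the state of the enable by $1$. The function $G_t$ is increasing on $[-2,2]$, with $G_t(-0.6)<-19$ and $G_t(0.6)>19$. Define $\lambda_{t-1}\in(-0.6,0.6)$ by $G_t(\lambda_{t-1})=3$. Then:\\
\indent (R1) if $\zeta_{t-1}<\lambda_{t-1}$ and $\zeta_t\leqslant-0.9$, then $v_t$ is pulled to $-\sigma_t$;\\
\indent (R2) if $\zeta_{t-1}\geqslant\lambda_{t-1}$ and $\zeta_t\geqslant\lambda_t$, then $v_t$ is pulled to $\sigma_t$;\\
\indent (R3) if $\zeta_{t-1}\geqslant0.6$, then $v_t$ is pulled to $\sigma_t$.

Set $k_j=0$ for $j\leqslant0$. We prove the following by induction on $t\geqslant0$: for $t-L<j\leqslant t$, we have $\zeta_j\geqslant\lambda_j$ at time $k_j$, and $v_j$ is pulled to $\sigma_j$ at all steps in $[k_j,k_t)$. The initial state gives this for $t=0$.

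Assume it for $t$. By (P1), $\zeta_j\geqslant\lambda_j$ at time $k_t$ for all these $j$. For $j=t+1-L$ and $j=t+2-L$, either $j\leqslant0$ or $k_t-k_j\geqslant L-2\geqslant t_0$. So (P1) and (P2) give $\zeta_{t+1},\zeta_{t+2}\leqslant-0.9$ at time $k_t$.

Let $k_{t+1}$ be the first later time at which $\zeta_{t+1}\geqslant\lambda_{t+1}$. Until then, (R1) pulls $v_{t+2}$ to $-\sigma_{t+2}=\sigma_{t+2-L}$, and (R2) pulls $v_j$ to $\sigma_j$ for $t+3-L\leqslant j\leqslant t$. By (P1), these pulls preserve the hypotheses of both rules. By (P2), unless $k_{t+1}$ comes first, $\zeta_t\geqslant0.6$ after $t_0$ steps. Then (R3) and (P2) give $k_{t+1}\leqslant k_t+2t_0$. This completes the induction, and the claims about values follow from (P1) and (P2).

At a step in $[k_t,k_{t+1})$, either $\zeta_t<0.6$ and $v_t$ is pulled to $\sigma_t$, or (R3) pulls $v_{t+1}$ to $\sigma_{t+1}$ while $\zeta_{t+1}<0.6$. In both cases a state moves by at least $\rho_0(0.4-2\eta)$.
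\end{proof}

\begin{proof}[\underline{Proof of Theorem~\ref{thm:pspace}}]
We reduce from the following problem: given a Boolean circuit $F:\{0,1\}^B\to\{0,1\}^B$, decide whether some iterate $F^t(0)$ has first bit $1$. This is PSPACE-hard, since $F$ can be the transition map of a space-bounded Turing machine.

\emph{The circuit.} Build AND and OR gates from \textsc{not} and \textsc{andnot} gates in the usual way, and use \textsc{fork} gates for fan-out. One false input then forces an AND, and one true input forces an OR. Take a ring whose enable is a signal $\run$ and which contains two \textsc{fork} gates. Let $\omega_1,\omega_2$ be their spare outputs, in ring order. Define the clocks
\begin{equation*}
\phi_1=\omega_1\wedge\neg\omega_2,\qquad\phi_2=\omega_2\wedge\neg\omega_1 .
\end{equation*}
A \emph{latch} with clock $\phi$ and data $\mathsf{in}$ is the loop
\begin{equation*}
\mathsf{out}=\run\wedge\big(\mathsf{set}\vee(\mathsf{out}\wedge\neg\,\mathsf{reset})\big),
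\end{equation*}
where $\mathsf{set}=\phi\wedge\mathsf{in}$ and $\mathsf{reset}=\phi\wedge\neg\,\mathsf{in}$. We use two registers of $B$ latches each. Register $\mathsf{R}_1$ has clock $\phi_1$ and data $F(\mathsf{R}_2)$. Register $\mathsf{R}_2$ has clock $\phi_2$ and data $\mathsf{R}_1$. With $\mathsf{top}$ the first bit of $\mathsf{R}_2$, let
\begin{equation*}
\flag=\flag\vee(\phi_1\wedge\mathsf{top}),\qquad\run=\neg\,\flag .
\end{equation*}

Three wires are \emph{long}: the two ring wires entering the forks, and the wire carrying $\run$ before it branches. Lay out the circuit as in Lemma~\ref{lem:layout}, routing these wires via the border of the drawing. If there are $n_0$ nodes, put $\Delta=(n_0+3)t_0$. Then extend the long wires outward until each has at least $20\Delta$ nodes.

Let the image be the board and $\y$ the template, with $\x_0=\y$ on $\Gamma$. Start the ring nodes, the latch outputs and $\flag$ at $-1$, and start every other node at the sign implied by its inputs. Since $t_0$ is a constant, the construction takes polynomial time.

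\emph{Simulation.} By (P1), a node that has its forced value keeps it. Hence a disturbance advances by at most one node per step. By (P2), an acyclic part of the circuit outside the long wires attains its forced values within $\Delta$ steps.

Consider the period during which the last node of the long $\run$ wire has always been true. In this period the enable is always pulled to $+1$, so Lemma~\ref{lem:ring} applies. The following events repeat in order: $\omega_1$ rises, $\omega_2$ rises, $\omega_1$ falls, $\omega_2$ falls. Each transition takes place within $\Delta$ steps of the corresponding time $k_t$, and these times are at least $20\Delta$ apart. We thus get alternating time intervals, called phases $1$ and $2$, separated by gaps of at least $10\Delta$ steps. The clock $\phi_i$ is false outside phase $i$. Within each such phase it is true for at least $10\Delta$ consecutive steps, beginning at most $3\Delta$ steps after the phase starts.

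While $\mathsf{set}$ and $\mathsf{reset}$ are false, every node in the loop of a latch is forced to its present value, so the stored bit is kept. Suppose $\mathsf{in}$ is true from $\Delta$ steps before the latch's phase until $\Delta$ steps after it. Then $\mathsf{reset}$ stays false, and $\mathsf{set}$ is true long enough to store the bit $1$ in the whole loop. From then on the loop forces itself, whatever $\mathsf{set}$ does. If $\mathsf{in}$ is false, the roles of $\mathsf{set}$ and $\mathsf{reset}$ are exchanged and $0$ is stored. Each register is steady during the other's phase, and the gaps allow the data to settle. By induction, $\mathsf{R}_2$ holds $F^t(0)$ throughout the $(t+1)$th occurrence of phase $1$.

If no iterate has first bit $1$, then $\phi_1\wedge\mathsf{top}$ is always forced false. So $\run$ stays true, the ring oscillates forever, and $(\x_k)$ does not converge.

Otherwise, consider the first occurrence of phase $1$ in which $\mathsf{top}$ is true. Within $5\Delta$ steps of its start, the $\flag$ loop stores $1$. This happens before any disturbance crosses the long $\run$ wire, and the loop then forces itself forever. Eventually $\run$ is false everywhere. Every other cycle passes through a gate that is then forced false. So each node $v$ is eventually forced to a fixed value $\sigma_v$, and its state stays within $3\eta$ of $\sigma_v$.

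\emph{Convergence.} We must show that the whole image converges in this second case. Let $T$ denote the ordinary or the lagged update. Below, $C$ denotes constants that depend only on $p,r,\gamma$. Let $\x^\circ$ be the template completed by the values $m+\sigma_v$. For large $k$, $\x_k$ lies in the set $\mathcal{C}$ of regular images whose states are within $3\eta$ of the $\sigma_v$.

For a pixel $i$, let $J_i$ be the set of observed $j\in\Omega_i$ with $x^\circ_j=x^\circ_i$. Put $\rho_i=1$ if $i$ is observed, and $\rho_i=1-W_{ii}$ otherwise. On $\mathcal{C}$, row $i$ of $\W$ has weight at most $C\xi\rho_i$ outside $J_i\cup\{i\}$. This follows from \eqref{eq:leak} for observed $i$, and from \eqref{eq:forced} and the proof of Lemma~\ref{lem:update} for missing $i$. The gradient step shrinks the error at observed pixels by the factor $\kappa$. Therefore
\begin{equation*}
|T(\x)_i-x^\circ_i|\leqslant\big(1-\rho_i(1-\kappa)\big)\lVert\x-\x^\circ\rVert_\infty+C\xi\rho_i .
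\end{equation*}
As $\rho_i\geqslant\rho_0$, we get $\limsup_k\lVert\x_k-\x^\circ\rVert_\infty\leqslant C\xi/(1-\kappa)$. So the iterates eventually remain in the cube $\mathcal{B}$ around $\x^\circ$ of twice this radius. For small $h_1$, we have $\mathcal{B}\subseteq\mathcal{C}$.

Differentiating the weighted average, and using $K_{ii}=1$, gives
\begin{equation*}
\mathrm{d}T_i=\sum_jW_{ij}\,\mathrm{d}z_j+\sum_{j\neq i}W_{ij}(z_j-T_i)\,\mathrm{d}\log K_{ij}.
\end{equation*}
On $\mathcal{B}$ we have $\sum_{j\neq i}W_{ij}|z_j-T_i|\leqslant C\xi\rho_i$, because $|z_j-T_i|\leqslant C\xi$ for $j\in J_i$. With either guide, $|\mathrm{d}\log K_{ij}|\leqslant Ch^{-2}\lVert\mathrm{d}\x\rVert_\infty$. So the absolute sum of row $i$ of the Jacobian is at most
\begin{equation*}
1-\rho_i(1-\kappa-Ch^{-2}\xi)\leqslant1-\rho_0(1-\kappa)/2
\end{equation*}
for small $h_1$. Since $\mathcal{B}$ is convex, the differences $\x_{k+1}-\x_k$ eventually decay geometrically, and $(\x_k)$ converges. This proves PSPACE-hardness.

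Finally, let $F$ increment a $B$-bit counter whose first bit is the most significant. This takes $O(B)$ gates, so $\Delta=O(B^2)$ and $n=O(B^4)$. The node $\flag$ is false for at least $2^{B-1}$ steps and is true in the limit. For large $B$, we have $B-1\geqslant n^{1/5}$.
\end{proof}

\begin{proof}[\underline{Proof of Theorem~\ref{thm:random}}]
Apply the change of intensities $t\mapsto(h_1/h)t+m-1$. It preserves \eqref{eq:pnp} and Assumption~\ref{asm:W}, changes the bandwidth to $h_1$, and starts every missing pixel at $m-1$.

Fix a board, with a side of $N_1$ pixels, whose network is a single ring of one \textsc{not} gate and \textsc{copy} gates. Choose $\lfloor N/N_1\rfloor^2$ disjoint blocks of this size in the image. Say that a block \emph{matches} if its mask is that of the board and its transformed measurements are within $\eta/2$ of the template. The Gaussian density is bounded below on bounded sets. So each block matches with probability at least some $q_0>0$ that does not depend on $n$ or on the ground truth. These events are independent.

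In a matching block, all states start at $-1$, and Lemma~\ref{lem:ring} applies regardless of the rest of the image. In the original units, some pixel then moves by at least $h\rho_0/(4h_1)$ at every step. The probability that no block matches is at most $(1-q_0)^{\lfloor N/N_1\rfloor^2}$. The theorem follows for a sufficiently small $c>0$.
\end{proof}

\end{document}
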